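# Moments and ratios of Weil polynomials over a fixed finite field and compact symmetric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a prime power $q$. We evaluate, as $n\to\infty$, the averages of products and ratios of a fixed number of values of $q$-Weil polynomials of degree $2n$ without repeated roots. Weighting the polynomials by powers of three special values produces each classical compact symmetric space of type BC; the unweighted family corresponds to $Sp(2n)/U(n)$. The main term is an average of characteristic polynomials twisted by an explicit finite sum. If the denominators are evaluated at distance at least $n^{-O(1)}$ from the critical circle, the error is exponentially small, and is $q^{-n/2+o(n)}$ in the unweighted case. We deduce Keating–Snaith asymptotics for every real exponent, negative ones included, for which the matrix moment is finite. For the weight of $Sp(2n)$ we obtain a complete ratios formula, with a theta series in place of the Euler product.

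**MSC-class**: primary 11M50; secondary 11G10, 60B20, 11P21.
**Keywords**: characteristic polynomial, compact symmetric space, Weil polynomial, moment, ratio, theta series.

## 1 Introduction

Averages of characteristic polynomials are studied largely because they predict averages of $L$-functions. Keating and Snaith [KS] predicted the leading terms of moments. The conjectures of [CFKRS, CFZ] predict moments and ratios up to a negative power of the conductor. Over $\mathbb F_q$, the limit $q\to\infty$ is governed by the theory of Katz and Sarnak [KaS], but a fixed $q$ is much harder. For quadratic $L$-functions, the moment of a given order is known with a power saving when $q$ is large in terms of that order [BDPW, MPPR]. Results on ratios are in [BFK, W].

These families are modelled by compact groups. Matsumoto [M] extended the formulas of Bump and Gamburd [BG] for products of characteristic polynomials to the ensembles of compact symmetric spaces [Du], and asked about ratios. In type BC the eigenvalue density is proportional to
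$$
\Delta^{\rm HO}(\mathbf z;k_1,k_2,k_3)=\prod_{i<j}|1-z_iz_j^{-1}|^{2k_3}|1-z_iz_j|^{2k_3}\prod_j|1-z_j|^{2k_1}|1-z_j^2|^{2k_2}.
$$
We ask which arithmetic averages these ensembles compute, and with what accuracy.

Let $\mathcal W_n$ be the set of polynomials
$$
L(T)=\sum_{l=0}^{2n}a_lT^l=\prod_{j=1}^n(1-\sqrt q\,z_jT)(1-\sqrt q\,z_j^{-1}T)\in\mathbb Z[T],\qquad |z_j|=1,
$$
without repeated roots. For prime $q$, Honda–Tate theory [T] identifies $\mathcal W_n$ with the isogeny classes of $n$-dimensional abelian varieties over $\mathbb F_q$ with commutative endomorphism algebra. For any power $q$ of a prime $p$, the condition $p\nmid a_n$ picks out the ordinary such classes.

We weight $L$ by powers of its central value $L(q^{-1/2})$, of the twisted central value $L(-q^{-1/2})$, and of the leading coefficient of its exterior square at the central point. For every fixed $q$, including $q=2$, we prove the following.

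* Sums of products and ratios of any fixed number of values of $L$ are given by a twisted $\Delta^{\rm HO}$-average, with an exponentially small error (Theorem 2.1). This holds for $k_1+k_2>-\frac12$, $k_2>-\frac12$, $k_3\ge\frac12$, which covers all the spaces of type BC in [M]. The denominators may come within $n^{-A}$ of the critical circle, for any fixed $A$.
* The moments of the central value are asymptotic to the matrix moments times a quotient of theta series (Theorem 6.1). Without weights, this holds for every real exponent $m>-1$.
* For the weight of $Sp(2n)$, with numerators within $O(1/n)$ of the critical circle, the main term has exactly the shape of the ratios conjecture (Theorem 6.3). In particular, each positive integral moment is a polynomial in $n$ up to $q^{-n/2+o(n)}$.

The closest earlier work is that of DiPippo and Howe [DH]. They count Weil polynomials as lattice points, with an error term that is useful once $q$ exceeds roughly $6^{2n^2}$. For fixed $q$, their lower bound and the upper bound of Lipnowski and Tsimerman [LT] differ by a factor $e^{O(n\log n)}$. That Lebesgue measure on the coefficients gives an ensemble with $\beta=1$ appears in [DH, V, FMS, DKRV].

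The difficulty is that the dimension grows while the lattice stays coarse in its first directions, and the region is full of cusps. We treat the first coefficients by Fourier analysis, using a complex change of variables in the manner of Johansson [J1]. For the middle coefficients we freeze the factor that carries the nearly multiple roots, which makes the summand smooth. Only the last $o(n)$ coefficients contribute an appreciable error.

We state the main theorem in §2. Exceptional polynomials are removed in §3, the Fourier estimate is proved in §4, and the proof is completed in §5. In §6 we evaluate the main term and turn to the individual spaces.

## 2 Basic properties of Weil polynomials

Put $R=\sqrt q$ and $I=[-2,2]$, and define $P_l$ by $P_l(z+z^{-1})=z^l+z^{-l}$. We write a monic polynomial of degree $n$ as
$$
f(u)=\prod_{j=1}^n(u-u_j)=P_n+c_1P_{n-1}+\dots+c_{n-1}P_1+c_n .
$$
Put $df=dc_1\cdots dc_n$, $\Delta(f)=\prod_{i<j}(u_j-u_i)$, $p_l=\sum_jP_l(u_j)$, and
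$$
\Psi(x)=x^nf(x+x^{-1})=1+c_1x+\dots=\exp\Big(-\sum_{l\ge1}p_lx^l/l\Big).
$$
Let $V=V_n$ be the set of $f$ with $n$ distinct roots in $(-2,2)$. On its closure $\overline V$ we write $u_j=z_j+z_j^{-1}$ and $z_j=e^{i\theta_j}$, with $0\le\theta_j\le\pi$. The relation $L(T)=\Psi(RT)$ identifies $\mathcal W_n$ with the set of $f\in V$ for which all $a_l=R^lc_l$ are integers. For these $f$ we have $R^nf(X/R)\in\mathbb Z[X]$.

Throughout, $\mathbf k=(k_1,k_2,k_3)$ satisfies
$$
k_1+k_2>-\tfrac12,\qquad k_2>-\tfrac12,\qquad k_3\ge\tfrac12. \tag{2.1}
$$
Put $\alpha_+=k_1+k_2-\frac12$, $\alpha_-=k_2-\frac12$, $\beta=2k_3$, and $\alpha=\max(0,-\alpha_+,-\alpha_-)<1$. Our weight is
$$
w(f)=|\Delta(f)|^{\beta-1}|f(2)|^{\alpha_+}|f(-2)|^{\alpha_-}.
$$
Here $|f(\pm2)|=L(\pm q^{-1/2})$, and $\Delta^2=\prod_{i<j}\prod_{\pm,\pm}(1-z_i^{\pm1}z_j^{\pm1})$ is the exterior square value mentioned in §1.

Since $df=|\Delta|\,du_1\cdots du_n$, the measure $w\,df$ on $V$ is proportional to $\Delta^{\rm HO}d\theta$. We denote its normalized average by $\langle\cdot\rangle$. Selberg's integral gives its mass:
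$$
Z_n=\frac{4^{n(\alpha_++\alpha_-+1)+k_3n(n-1)}}{n!}\prod_{j=0}^{n-1}\frac{\Gamma(\alpha_++1+jk_3)\Gamma(\alpha_-+1+jk_3)\Gamma(1+(j+1)k_3)}{\Gamma(\alpha_++\alpha_-+2+(n+j-1)k_3)\Gamma(1+k_3)}. \tag{2.2}
$$
By Stirling's formula,
$$
\log Z_n=(k_3-1)n\log n+c(k_3)n+O(\log n), \tag{2.3}
$$
where $c(k_3)$ does not depend on $\alpha_\pm$.

Integrality becomes a linear condition on the $p_l$ if we write $\Psi(RT)=\prod_{d\ge1}(1-T^d)^{b_d}$. Then
$$
b_d=\frac1d\sum_{l\mid d}\mu(d/l)R^lp_l,
$$
where $\mu$ is the Möbius function, and $a_d+b_d$ is a polynomial in $b_1,\dots,b_{d-1}$. By induction, $a_1,\dots,a_d$ are integers exactly when $b_1,\dots,b_d$ are. Note that $b_d(gh)=b_d(g)+b_d(h)$.

For a finitely supported sequence of integers $\xi=(\xi_1,\xi_2,\dots)$, put
$$
t_l=2\pi R^l\sum_{d:\ l\mid d}\mu(d/l)\frac{\xi_d}{d},\qquad e_\xi=e^{2\pi i\sum\xi_db_d}=e^{i\sum t_lp_l},\qquad H(\xi)=\max_l\,l|t_l| .
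$$
For $\xi\ne0$ let $d(\xi)$ be the last index with $\xi_d\neq0$. Then $H(\xi)\ge R^{d(\xi)}$. Choosing the entries of $\xi$ from the last to the first, we obtain for $X\ge2$
$$
\#\{\xi:\ d(\xi)\le d,\ H(\xi)\le X\}\le X^{\min(d,\ \log X/\log R)}. \tag{2.4}
$$
Define
$$
\Theta_n=\sum_{H(\xi)\le n^{3/5}}e_\xi .
$$
This sum has $e^{O(\log^2n)}$ terms and involves only the first $O(\log n)$ traces.

**Theorem 2.1.** *Fix $q$, parameters satisfying (2.1), integers $m,r\ge0$, and $A\ge1$. Put*
$$
G=\frac{\prod_{i=1}^m\Psi(x_i)}{\prod_{j=1}^r\Psi(y_j)}=\frac{\prod_{i}L(x_i/\sqrt q)}{\prod_{j}L(y_j/\sqrt q)},\qquad \kappa=\frac{1-\alpha}2 .
$$
*There is a constant $C$ such that, uniformly for $|x_i|\le1$ and $|y_j|\le1-n^{-A}$,*
$$
\sum_{L\in\mathcal W_n}wG=q^{n(n+1)/4}Z_n\Big(\langle G\,\Theta_n\rangle+O\big(q^{-\kappa n}e^{Cn^{9/10}}\big)\Big).
$$
*If the sum is restricted to $p\nmid a_n$, the right side is multiplied by $1-1/p$.*

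When $r=0$, the term $\xi=0$ is the average studied in [M], with $x_i$ replaced by $-x_i$.

## 3 Polynomials with irregular or nearly multiple roots

From now on $n$ is large, and positive constants $c,C$ may depend on $q,\mathbf k,m,r,A$. We put
$$
J=2\lfloor n^{0.38}\rfloor,\quad D=n^{0.515},\quad \sigma=e^{-n^{0.63}},\quad \epsilon=e^{-n^{0.64}},\quad K=\lfloor n^{0.65}\rfloor .
$$
A quantity is *negligible* if it is $O(\exp(-cn^{1.01}))$. This notion is not affected by factors $e^{O(n\log n)}$, such as $Z_n^{\pm1}$ or $\sup_V|G|$.

Let $\|v\|$ be the supremum norm on $I$. If $\deg v<n$, let $|v|_\infty$ be the largest modulus of its coefficients in the basis $1,P_1,\dots,P_{n-1}$. Then $|v|_\infty\le\|v\|\le2n|v|_\infty$.

Put $\Omega=\{u\in\mathbb C:\operatorname{dist}(u,I)\le n^{-3}\}$. The inequalities of Bernstein and Cauchy give
$$
\sup_\Omega|v^{(i)}|/i!\le Cn^{2i}\|v\|\qquad(\deg v\le n). \tag{3.1}
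$$
Since $\Omega$ is convex, the same bound holds for divided differences of order $i$ with nodes in $\Omega$. Newton's interpolation formula therefore gives the following fact.

(3.2) If $g$ is monic of degree at most $J+1$ with roots in $\Omega$, then the quotient and the remainder of $v$ by $g$ are bounded on $\Omega$ by $n^{3J}\|v\|$.

### 3.1 Energy

For $f\in\overline V$ put
$$
\mathcal E(f)=\sum_{l\ge1}\rho^{2l}p_l^2/l,\qquad\rho=1-1/n .
$$
We call $f$ *regular* if $\mathcal E(f)\le n^{1.02}$.

**Lemma 3.1.** *Let $f\in\overline V$.*

(a) *We have $\prod_{i<j}\max(|u_i-u_j|,n^{-2})\le e^{Cn\log n-\mathcal E/4}$. Consequently $\langle1_{\mathcal E\ge E}\rangle\le e^{Cn\log n-E/4}$.*

(b) *Let $S\subset I$ be a union of at most $C_0d$ intervals of total length at least $c_0$, where $1\le d\le2n^{0.65}$. Then either $S$ contains at least $cn$ roots of $f$, or $\mathcal E\ge cn^2/d$. Here $c$ depends on $c_0,C_0$.*

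(c) *If $f$ is regular, then $|\Psi(x)|\le e^D$ for $|x|\le1$, and $|\Psi(y)|\ge e^{-D}$ for $|y|\le1-n^{-A}$. Moreover $\|f\|\le e^D$, and $|f|\ge e^{-D}$ on $\partial\Omega$.*

*Proof.* For $|z|=1$ and $0<s<1$ we have
$$
|1-sz|^2=(1-s)^2+s|1-z|^2. \tag{3.3}
$$

(a) Put $A_{ij}=|1-\rho^2z_iz_j||1-\rho^2z_i/z_j|$. Then $A_{ij}\ge n^{-2}$ and $A_{ij}\ge\rho^2|u_i-u_j|$. Expanding logarithms gives $\prod_{i,j}A_{ij}^2=e^{-\mathcal E}$, which proves the first claim. The second follows by integration and (2.3).

(b) Put $\psi(\theta)=\min(1,\,d\cdot\operatorname{dist}(2\cos\theta,\mathbb R\setminus S))$. This function vanishes unless $2\cos\theta\in S$, has mean bounded below, and is $2d$-Lipschitz. Its Poisson mean $\psi_\rho$ differs from it by $O(d\log n/n)=o(1)$. Now
$$
\sum_j\psi_\rho(\theta_j)=n\hat\psi(0)+\sum_{l\ge1}\hat\psi(l)\rho^lp_l .
$$
Since $\sum_l l|\hat\psi(l)|^2\le\|\psi\|_2\|\psi'\|_2\le2d$, the last sum has modulus at most $\sqrt{2d\mathcal E}$. This proves (b).

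(c) By Cauchy–Schwarz, $|\log|\Psi(x)||\le D_0:=n^{0.51}\sqrt{\log n}$ for $|x|\le\rho^2$. The upper bounds follow from (3.3) and the maximum principle. For $x=|x|\zeta$ and $s=(1-|x|)^2/|x|$, equation (3.3) gives
$$
\log|f(x+x^{-1})|^2=\sum_{j,\pm}\log\big(s+|1-\zeta z_j^{\pm1}|^2\big).
$$
This is increasing and convex in $\log s$. It is $O(D_0)$ at $|x|=\rho^2$ and at $|x|=\rho^4$, where the values of $\log s$ differ by $\log4+o(1)$. Hence it is at least $-CD_0\log n$ for $|x|\le1-n^{-\max(A,4)}$. Both lower bounds follow. ∎

For regular $f_0$, let $\mathcal B(f_0)$ be the set of complex monic $f$ with $|f-f_0|_\infty<\sqrt\epsilon$. By (c), on this set $\|f\|\le2e^D$, and $G$ is holomorphic and bounded by $e^{CD}$.

The roots of $f$ are unstable under perturbation, but the values of $f'^{\,2}$ at the roots are stable.

**Lemma 3.2.** *All roots of $f\in\mathcal B(f_0)$ lie in $\Omega$. If a root $u_t$ is followed continuously along the segment $f_t$ from $f_0$ to $f$, then $f_t'(u_t)^2$ changes by at most $\epsilon^{1/3}$.*

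*Proof.* The first claim is Rouché's theorem. Put $v=f-f_0$. Wherever $f_t'(u_t)\ne0$ we have $\dot u_t=-v(u_t)/f_t'(u_t)$, and so
$$
\frac{d}{dt}f_t'(u_t)^2=2\,(f_t'v'-f_t''v)(u_t).
$$
By (3.1) this has modulus at most $n^Ce^D\sqrt\epsilon\le\epsilon^{1/3}$. A continuous function whose derivative obeys such a bound off its zero set is Lipschitz with the same bound. ∎

A root $u$ of $f$ is *flat* if $|f'(u)|\le\sigma$. We call $f\in\overline V$ *good* if it is regular and has fewer than $J$ flat roots, counted with multiplicity. Otherwise $f$ is *bad*.

### 3.2 Lattice measures

Put $\omega_l=R^{-l}$ for $l<n$, and let $\omega_n$ be either $R^{-n}$ or $pR^{-n}$. For $K\le l\le n$, let $\nu_l$ be the product measure which is $\omega_i$ times counting measure on $\omega_i\mathbb Z$ in the coordinates $c_i$ with $i\le l$, and Lebesgue measure in the others. By subtraction, both claims of Theorem 2.1 follow once we prove, for both choices of $\omega_n$,
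$$
\int_VwG\,d\nu_n=Z_n\Big(\langle G\Theta_n\rangle+O\big(R^{-(1-\alpha)n}e^{Cn^{0.9}}\big)\Big). \tag{3.4}
$$

For $\tau\in(\mathbb R/\mathbb Z)^K$, define $\nu^\tau$ like $\nu_K$, with the same point masses, but with the first $K$ coordinates subject to $(b_1,\dots,b_K)\equiv\tau$. Then $\nu^0=\nu_K$ and $\int\nu^\tau d\tau=df$. For $l\le K$ and given $c_1,\dots,c_{l-1}$, the coordinate $c_l$ runs through a coset of $\omega_l\mathbb Z$.

In the rest of this section $\nu$ is $\nu_n$ or any $\nu^\tau$. Say that a compact set $S$ has *widths* $W_l$ if two of its points with the same $c_1,\dots,c_{l-1}$ differ by at most $W_l$ in $c_l$. Integrating from the last coordinate to the first gives
$$
\nu(S)\le\prod_l(\omega_l+W_l). \tag{3.5}
$$
By Newton's identities and $|p_l|\le2n$, the set $\overline V$ has widths $4n$; this is the argument of [LT]. Thus its projection to any initial set of coordinates has mass at most $(Cn)^n$.

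**Lemma 3.3.** *Fix $c_1,\dots,c_{n-2}$ in the support of $\nu$. For all $t,t'>0$, the set where $0<|f(2)|\le t$ and $0<|f(-2)|\le t'$ has mass at most $Ctt'$ in the last two coordinates.*

*Proof.* The values $f(\pm2)$ are affine coordinates on this plane, which settles the case of Lebesgue measure. For $\nu_n$ we count the pairs $(R^nf(2),R^nf(-2))$. If $q$ is a square, they are pairs of nonzero integers, and the claim is clear.

Otherwise they are conjugate pairs in $\mathbb Z[\sqrt q]$. A nonzero element has norm of modulus at least $1$. So there are no pairs if $q^ntt'<1$, and a rectangle of area less than $1$ with sides parallel to the axes contains at most one pair. The count is therefore at most $5q^ntt'$. ∎

**Proposition 3.4.** *The integral of $w|G|\,d\nu$ over the bad part of $V$ is negligible, uniformly in $\tau$.*

*Proof.* Choose $s>1$ with $s\alpha<1$. Lemmas 3.1(a) and 3.3 and a dyadic decomposition give $\int_Vw^sd\nu\le e^{Cn\log n}$. By Hölder's inequality it suffices to show that the bad set has negligible mass.

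*Irregular polynomials.* Cover $\overline V$ by $e^{Cn\log n}$ compact sets, on each of which every $\theta_j$ varies by at most $n^{-2}$. Let $S$ be one of them containing an irregular $f_0$, and let $\Psi_0$ correspond to $f_0$. By (3.3), every $f\in S$ satisfies $|f(2\cos\theta)|\le C|\Psi_0(\rho e^{i\theta})|$. So $S$ lies in a ball of radius $C$ in $L^2$ of the measure
$$
\tfrac2\pi\sin^2\theta\,|\Psi_0(\rho e^{i\theta})|^{-2}d\theta\quad\text{on }[0,\pi].
$$
Let $\eta_l$ be the least norm in this space of a monic polynomial of degree $n-l$. Then $S$ has widths $\min(4n,C/\eta_l)$. Deleting $l$ roots from $f_0$ shows that $\eta_l\le Cn^{2l}\le n^{3l}$.

Let $\zeta_1,\dots,\zeta_{2n}$ be the numbers $\rho z_j^{\pm1}$ belonging to $f_0$. By Heine's formula, $\prod_l\eta_l^2$ is the $Sp(2n)$ average of $\prod_a\Psi(\zeta_a)^{-1}$. The known formula (6.3) below, with $m=0$ and $r=2n$, gives
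$$
\prod_{l=1}^n\eta_l^2=\prod_{a<b}(1-\zeta_a\zeta_b)^{-1}\ge n^{-n}e^{\mathcal E(f_0)/2}.
$$
Put $\gamma=\log R/(3\log n)$. Then $\omega_l+\min(4n,C/\eta_l)\le Cn\,\eta_l^{-\gamma}$. By (3.5), $\nu(S)\le\exp(Cn\log n-\gamma n^{1.02}/4)$, and the sum over $S$ is negligible.

*Regular polynomials with at least $J$ flat roots.* Fix $\mathbf c=(c_1,\dots,c_{n-J})$. The mass of these polynomials in the remaining coordinates is at most the volume of their $\epsilon$-neighbourhood in those coordinates.

By Lemma 3.2, each $f$ in this neighbourhood has at least $J$ roots in $\Omega$ with $|f'|\le2\sigma$. The collection of such roots is closed under conjugation, and $J$ is even. So $J$ of them are the roots of a real monic factor $g$. Write $f=gh$. Then
$$
f=f_{\mathbf c}-(f_{\mathbf c}\bmod g), \tag{3.6}
$$
where $f_{\mathbf c}$ has coordinates $(\mathbf c,0,\dots,0)$. The differential of $g\mapsto f$ is multiplication by $h$ modulo $g$, so its Jacobian is $|\mathrm{Res}(g,h)|$.

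Take as coordinates for $g$ its real roots and the real and imaginary parts of its conjugate pairs. This contributes a further Jacobian of at most $2^J|\Delta(g)|$. By (3.2),
$$
|\mathrm{Res}(g,h)\Delta(g)|^2=\prod_{g(u)=0}|h(u)f'(u)|\le(4\sigma n^{3J}e^D)^J\le\sigma^{J/2}.
$$
The volume is therefore at most $C^J\sigma^{J/4}$, which is negligible. Finally, the possible $\mathbf c$ have total mass at most $(Cn)^n$. ∎

## 4 Averages of the characters $e_\xi$

**Lemma 4.1.** *Let $\xi\neq0$, $d=d(\xi)\le2n^{0.65}$, $H=H(\xi)$, and $0<\lambda\le1/(2d)$. Then*
$$
|\langle Ge_\xi\rangle|\le N_G\,e^{Cn^2\lambda^2}\Big(e^{-c\lambda nH^{0.99}/d}+e^{-cn^2/d}\Big),
$$
*where $N_G=e^{Cn\log n}$ in general and $N_G=1$ when $m=r=0$.*

*Proof.* Put $F=\sum t_lP_l$, so that $e_\xi=\exp(i\sum_jF(u_j))$. The polynomials $P_l'/l$ are orthonormal for the semicircle law, and hence $\|F'\|\ge H$.

Let $\delta(u)$ be the distance from $u$ to the set consisting of $\pm2$, the zeros of $F'$, and the poles $y_j+y_j^{-1}$. The function $\tilde\delta=\delta\cdot\operatorname{sgn}F'$ is $1$-Lipschitz on $I$ and vanishes at $\pm2$. For real $s$ with $|s|<1$, make the substitution $u_j\mapsto u_j+s\tilde\delta(u_j)$ in the integral defining $\langle Ge_\xi\rangle$. Each of $u_j-u_i$, $2\pm u_j$ and $du_j$ is multiplied by a number $1+sa$ with $a\in[-1,1]$.

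The resulting integral is holomorphic in the disc $|s|<1$ and constant for real $s$, so we may put $s=i\lambda$. The new factors have total modulus at most $e^{Cn^2\lambda^2}$. The distance to each pole is at most halved, so $|G|\le N_G$.

For real $t$ with $|t|\le\lambda\delta(u)$, factoring $F'$ gives
$$
|F'(u+it)/F'(u)-1|\le(1+\lambda)^d-1<2/3 .
$$
Thus $\operatorname{Im}F(u+i\lambda\tilde\delta(u))\ge\lambda\delta(u)|F'(u)|/3$, and
$$
|\langle Ge_\xi\rangle|\le N_Ge^{Cn^2\lambda^2}\Big\langle\exp\Big(-\frac\lambda3\sum_j\delta(u_j)|F'(u_j)|\Big)\Big\rangle . \tag{4.1}
$$

Remez's inequality [BE] states that if a polynomial of degree at most $d$ is bounded by $M$ on $I$ outside a set of measure $\eta\le2$, then its norm is at most $Me^{Cd\sqrt\eta}$. Choose $\eta$ with $e^{C\sqrt\eta}<R^{0.01}$. Since $\|F'\|\ge H\ge R^d$, we have $|F'|>H^{0.99}$ on a set of measure at least $\eta$.

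Remove from this set the points with $\delta<c/d$, for a small $c$. What remains is a union of $O(d)$ intervals, of total length at least $\eta/2$, on which $\delta|F'|\ge cH^{0.99}/d$. Now apply parts (b) and (a) of Lemma 3.1 to (4.1). ∎

**Proposition 4.2.** *For almost every $\tau$,*
$$
\frac1{Z_n}\int_VwG\,d\nu^\tau=\sum_{H(\xi)\le n^{3/5}}\langle Ge_\xi\rangle e^{-2\pi i\xi\cdot\tau}
$$
*up to a uniformly negligible error. This remains true for any integer $K$ between $\frac12n^{0.65}$ and $2n^{0.65}$.*

*Proof.* The left side is an integrable function of $\tau$ whose Fourier coefficients are the numbers $\langle Ge_\xi\rangle$ with $\xi\in\mathbb Z^K$. It suffices to show that the sum of their moduli over $H>n^{3/5}$ is negligible.

Take $\lambda=1/(2d\sqrt n)$. Since $d\le C\log H$, Lemma 4.1 gives
$$
|\langle Ge_\xi\rangle|\le e^{Cn\log n}\big(e^{-nH^{0.1}}+e^{-cn^2/K}\big).
$$
By (2.4), the first term has a negligible sum over $H>n^{3/5}$. The second has a negligible sum over $H\le n^{20K}$, because $K^2\log n=o(n^2/K)$.

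For $H>n^{20K}$ we return to (4.1) and put $s=H^{-1/(4K)}\le n^{-5}$. If $\delta(u)\ge s$, factoring $F'$ shows that $\delta(u)|F'(u)|\ge H(s/5)^K\ge H^{1/2}$. So the configurations with such a root contribute at most $e^{Cn\log n}\exp(-H^{1/4})$.

In every other configuration, all roots lie within $s$ of one of $O(K)$ points. Then at least $cn^2/K$ pairs of roots are within $2s$ of each other. Lemma 3.1(a) gives
$$
|\Delta|\le e^{Cn\log n}(2sn^2)^{cn^2/K}\le e^{Cn\log n}H^{-c'n^2/K^2}.
$$
Since $K=o(n^2/K^2)$, both contributions have negligible sums by (2.4). ∎

## 5 Passage from sums to integrals

Choose a smooth $\varphi\ge0$ supported in $[-1,1]$, with $\sum_{a\in\mathbb Z}\varphi(t-a)=1$ and $|\varphi^{(N)}|\le C^NN!^2$ for all $N\ge0$. For $\iota\in\mathbb Z^n$ put
$$
\chi_\iota(f)=\prod_l\varphi(c_l/\epsilon-\iota_l).
$$
Call $\iota$ good if the support of $\chi_\iota$ contains a good polynomial, and choose one such polynomial $f_\iota$. There are at most $e^{n^2}$ good indices. The function $\chi=\sum_{\iota\text{ good}}\chi_\iota$ equals $1$ at every good polynomial.

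For a good $\iota$ write $f_\iota=g_\iota h_\iota$. Here the roots of $g_\iota$ are the flat roots together with the largest and the smallest root. Thus $j=\deg g_\iota\le J+1$.

**Lemma 5.1.** *This factorization extends to a holomorphic factorization $f=gh$ on $\mathcal B(f_\iota)$. There each of $\Delta(h)$, $h(\pm2)$ and $\mathrm{Res}(g,h)$ is $1+o(1)$ times its nonzero value at $f_\iota$, and $|\mathrm{Res}(g,h)|\le e^{CJD}$. If $f$ is real, then $h\in V_{n-j}$, and $f\in V_n$ exactly when $g\in V_j$.*

*Proof.* By (3.1) and Taylor's formula, a root of $f_\iota$ that is not flat is at distance at least $\sigma^2$ from all other roots. Hence the roots of $h_\iota$ are also at distance at least $\sigma^2$ from $\pm2$.

By Lemma 3.2, these roots keep $|f'|\ge\sigma/2$ throughout $\mathcal B(f_\iota)$. So they continue holomorphically, move by at most $Cn\sqrt\epsilon/\sigma\le\epsilon^{1/3}$, and stay real for real $f$. The claims now follow from (3.2) and the identity
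$$
\mathrm{Res}(g,h)\Delta(h)^2=\pm\prod_{h(u)=0}f'(u).\qquad ∎
$$

Put $n'=n-J-1$.

**Proposition 5.2.** *The difference $\int_V\chi wG\,d\nu_{n'}-\int_V\chi wG\,d\nu_K$ is negligible. Moreover $\int_V\chi wG\,d\nu^\tau$ is continuous in $\tau$.*

*Proof.* Fix a good $\iota$ and put $\mathbf c=(c_1,\dots,c_{n-j})$. Using (3.6), we replace the last $j$ coordinates by $g$. Since $w(f)=w(g)w(h)|\mathrm{Res}(g,h)|^{\beta-1}$, we obtain
$$
\int\chi_\iota wG1_V\,dc_{n-j+1}\cdots dc_n=\int_{V_j}w(g)\,\phi_g(\mathbf c)\,dg,\qquad
\phi_g=\chi_\iota\,G\,w(h)\,|\mathrm{Res}(g,h)|^\beta . \tag{5.1}
$$
Here $\phi_g(\mathbf c)$ is evaluated at the polynomial (3.6). It is defined to be zero unless that polynomial lies in $\mathcal B(f_\iota)$ and its first factor in Lemma 5.1 is $g$.

Fix $g$. Its multiples in $\mathcal B(f_\iota)$ form a convex set. On this set, the condition that the first factor equals $g$ is closed. It is also open, because the two factors are coprime. So it holds everywhere or nowhere. Hence $\phi_g$ is either zero, or is the product of $\chi_\iota$ and a holomorphic function bounded by $e^{Cn^2}$, composed with the affine map (3.6). In particular, $\phi_g$ is smooth.

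By (3.2), the derivative $\partial/\partial c_l$ at fixed $g$ is a derivative in a direction $v$ with $|v|_\infty\le n^{4J}$. With $N=n^2$, Cauchy's estimates and the bounds on $\varphi$ give
$$
|\partial_{c_l}^N\phi_g|\le e^{Cn^2}\big(CN^2n^{4J+1}/\epsilon\big)^N\le e^{Cn^2}\epsilon^{-2N}.
$$
Poisson summation shows that
$$
\Big|\omega\sum_{a\in\mathbb Z}\phi(\omega a)-\int\phi\Big|\le\omega^N\|\phi^{(N)}\|_1
$$
for smooth $\phi$ of compact support. Apply this successively for $K<l\le n'$, where $\omega_l\epsilon^{-2}\le R^{-K/2}$. In each other coordinate the support of $\phi_g$ has mass at most $1$. After integrating over $g$ and summing over $\iota$, the total error is at most $e^{Cn^2}R^{-Kn^2/2}$.

Continuity follows from (5.1) by dominated convergence. ∎

**Proposition 5.3.** *We have*
$$
\Big|\int_V\chi wG\,(d\nu_n-d\nu_{n'})\Big|\le R^{-(1-\alpha)n}e^{CJD}Z_n .
$$

*Proof.* A *box* $Q$ is given by lattice values of $c_1,\dots,c_K$ and by an interval $[a\epsilon,(a+1)\epsilon)$, $a\in\mathbb Z$, for each other coordinate. We consider only the boxes that meet the support of $\chi$. Each lies within $3\epsilon$ of some $f_\iota$. Since $\omega_l=o(\epsilon/n)$ for $l>K$, the lattice mass and the volume of any product of these intervals agree within a factor $2$.

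Put $M_Q=\sup_{Q\cap V}|\Delta|^{\beta-1}$, with $M_Q=0$ if $Q\cap V$ is empty. It suffices to prove the two estimates
$$
\Big|\int_{Q\cap V}\chi wG\,(d\nu_n-d\nu_{n'})\Big|\le R^{-(1-\alpha)n}\epsilon^{-3}M_Q\,\nu_K(Q), \tag{5.2}
$$
$$
\sum_QM_Q\,\nu_K(Q)\le e^{CJD}Z_n . \tag{5.3}
$$

*Proof of (5.2).* Put $[t]=\max(|t|,R^{-n})$, and define $w_0$ like $w$ with $[f(\pm2)]$ in place of $|f(\pm2)|$. The two weights differ only where $\min|f(\pm2)|<R^{-n}$. On $Q\cap V$ both are at most $e^{CD}M_Q|f(2)f(-2)|^{-\alpha}$. By Lemma 3.3 and a dyadic decomposition, replacing $w$ by $w_0$ changes either integral by at most
$$
R^{-(1-\alpha)n}e^{CD}\epsilon^{-2}M_Q\,\nu_K(Q). \tag{5.4}
$$

Next we compare $\nu_l$ with $\nu_{l-1}$ for $n'<l\le n$. On a line parallel to the $c_l$-axis, the error is at most $\omega_l$ times the total variation of $\chi Gw_01_{Q\cap V}$.

On such a line $\Delta^2$ is a polynomial of degree at most $2n$, and $f(\pm2)$ are affine. The boundary of $V$ lies in the zero set of $\Delta^2f(2)f(-2)$. Taking a logarithmic derivative, we see that $w_01_V$ is piecewise monotone with $O(n)$ pieces. On $Q$ the derivative of $\chi G$ is at most $e^{CD}/\epsilon$.

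The quantity $y=f(2)-(-1)^{n-l}f(-2)$ is constant on the line, and $\max[f(\pm2)]\ge[y]/2$. So the variation is at most $e^{CD}M_QR^{\alpha n}[y]^{-\alpha}$.

Now $y$ contains the term $4c_{n-1}$ if $n-l$ is even, and the term $2c_n$ if $n-l$ is odd. The integral of $[y]^{-\alpha}$ in that coordinate is $O(1)$ for either the lattice measure or Lebesgue measure, because $\alpha<1$. Since $\omega_l\le pR^{J-n}$, each step has an error of the form (5.4). Summing over $l$ gives (5.2).

*Proof of (5.3).* For real $f$ put
$$
\Phi(f)=\sum_{f=gh}\frac{|\Delta(h)|^{\beta-1}}{|\mathrm{Res}(g,h)|}.
$$
The sum runs over coprime real monic factorizations in which $g$ has degree $j\le J+1$ and roots in $\Omega$, and $h\in V_{n-j}$.

Let $f$ be any real point of the set $\mathcal B(f_\iota)$ containing $Q$, with its factorization from Lemma 5.1. Since $\beta\ge1$ and $|\Delta|\le4^{j^2}$ on $V_j$, that lemma gives
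$$
M_Q\le C^{J^2}|\mathrm{Res}(g,h)\Delta(h)|^{\beta-1}\le e^{CJD}\Phi(f).
$$
We may therefore move each box slightly in its first $K$ coordinates. For all $\tau$ sufficiently near $0$ we find
$$
\sum_QM_Q\,\nu_K(Q)\le e^{CJD}\int\Phi\,d\nu^\tau .
$$

The map $(g,h)\mapsto gh$ has Jacobian $|\mathrm{Res}(g,h)|$. So $\Phi\,df$ is the image of $\sum_jdg\,|\Delta(h)|^{\beta-1}dh$. Consequently $\tau\mapsto\int\Phi\,d\nu^\tau$ is the density of $b(g)+b(h)$ modulo $\mathbb Z^K$ under this measure.

Apply Proposition 4.2 in degree $n-j$, with $\alpha_\pm=0$ and $G=1$. Together with (2.3), it bounds the density of $b(h)$ almost everywhere by $n^{CJ}Z_n$. The polynomials $g$ fill a volume of at most $C^{J^2}$. Hence $\int\Phi\,d\nu^\tau\le e^{CJD}Z_n$ for almost every $\tau$, which proves (5.3). ∎

*Proof of Theorem 2.1.* By Proposition 3.4, we may insert $\chi$ in the integral of Proposition 4.2 at a negligible cost. Both sides are then continuous in $\tau$ by Proposition 5.2, so the estimate holds at $\tau=0$. Thus $\int_V\chi wG\,d\nu_K$ equals $Z_n\langle G\Theta_n\rangle$ up to a negligible error.

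Propositions 5.2 and 5.3 replace $\nu_K$ by $\nu_n$, and Proposition 3.4 removes $\chi$. Since $JD\le2n^{0.895}$, we obtain (3.4). ∎

## 6 Families associated with compact symmetric spaces

Let $\mathbb E_n$ denote the average over $\mathcal W_n$ with weight $w$. Everything below holds equally for the ordinary part of $\mathcal W_n$. The parameters of the spaces are taken from [Du, M]; the integer $\ell\ge0$ is fixed.

| type | $(k_1,k_2,k_3)$ | $\kappa$ |
|---|---|---|
| C I | $(0,\frac12,\frac12)$ | $1/2$ |
| C | $(0,1,1)$ | $1/2$ |
| A III | $(\ell,\frac12,1)$ | $1/2$ |
| C II | $(2\ell,\frac32,2)$ | $1/2$ |
| D III, odd and even | $(2,\frac12,2)$, $(0,\frac12,2)$ | $1/2$ |
| B and D | $(1,0,1)$, $(0,0,1)$ | $1/4$ |
| BD I | $(\frac\ell2,0,\frac12)$ | $1/4$ |

### 6.1 Moments of central values

Put
$$
\bar p_l=1_{2\mid l}-\frac{k_1+k_2+(-1)^lk_2}{k_3},\qquad
\vartheta(\mathbf k)=\sum_\xi\exp\Big(i\sum_l\bar p_lt_l-\frac1{2k_3}\sum_ll\,t_l^2\Big).
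$$
The series converges absolutely by (2.4), since $\sum lt_l^2\ge H(\xi)^2/d(\xi)$.

**Theorem 6.1.** *Assume (2.1). Then $\vartheta(\mathbf k)>0$ and $\langle\Theta_n\rangle\to\vartheta(\mathbf k)$. For every real $m>-k_1-k_2-\frac12$,*
$$
\mathbb E_n\big[L(q^{-1/2})^m\big]\sim\frac{\vartheta(k_1+m,k_2,k_3)}{\vartheta(k_1,k_2,k_3)}\,\big\langle\Psi(1)^m\big\rangle\qquad(n\to\infty).
$$

*Proof.* We first show that the $p_l$ converge to independent normal variables with means $\bar p_l$ and variances $l/k_3$. Limits of this kind are well known [J2, DP]; we include the usual argument in order to fix the constants.

Let $X_l=\sum_j\sin(l\theta_j)\,\partial/\partial\theta_j$. We use the identity
$$
\frac{\sin\phi\sin l\phi-\sin\theta\sin l\theta}{\cos\theta-\cos\phi}=\cos l\theta+\cos l\phi+2\sum_{a=1}^{l-1}\cos a\theta\,\cos(l-a)\phi .
$$
With it, integration by parts against $\Delta^{\rm HO}$ gives, for smooth functions $\psi$ of the traces,
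$$
\langle X_l\psi\rangle+\Big\langle\psi\cdot\Big(k_3n(p_l-\bar p_l)+O_l\big(1+\textstyle\sum_{a\le l}p_a^2\big)\Big)\Big\rangle=0 . \tag{6.1}
$$
The boundary terms vanish by (2.1). Also $X_lp_a=-\frac a2(p_{|l-a|}-p_{l+a})$, with $p_0=2n$.

For fixed $l$ we have $|p_l|\le Cn^{0.51}$ outside a set of negligible probability. So (6.1) with $\psi=p_l$ shows inductively that $\langle p_l^2\rangle=O_l(1)$. Taking next $\psi=e^{i\sum t_ap_a}$, with finitely many real variables $t_a$, we get
$$
\partial_{t_l}\langle\psi\rangle=(i\bar p_l-lt_l/k_3)\langle\psi\rangle+O(1/n)
$$
locally uniformly. This proves the Gaussian limit.

Thus each $\langle e_\xi\rangle$ tends to the corresponding term of $\vartheta$. Lemma 4.1 with $\lambda=1/n$ bounds it by $C(e^{-cH^{0.99}/d}+e^{-cn^2/d})$. The first term is summable over all $\xi$, and the second has a negligible sum over $H\le n^{3/5}$. Hence $\langle\Theta_n\rangle\to\vartheta$.

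Let $\vartheta_d$ be the part of $\vartheta$ with $\xi\in\mathbb Z^d$. By Poisson summation, it is the sum over $\mathbb Z^d$ of the limiting Gaussian density of $(b_1,\dots,b_d)$. Given the earlier coordinates, $b_d$ is normal with variance $v_d=q^d/(dk_3)$. So $\vartheta_d/\vartheta_{d-1}$ lies between the minimum and the maximum of the strictly positive function
$$
1+2\sum_{a\ge1}e^{-2\pi^2v_da^2}\cos2\pi ax . \tag{6.2}
$$
The product of these minima over $d$ is positive, and so $\vartheta>0$.

Finally, multiplying $w$ by $L(q^{-1/2})^m$ replaces $k_1$ by $k_1+m$. Apply Theorem 2.1 with $G=1$ to both weights. ∎

### 6.2 $Sp(2n)/U(n)$ – type C I

Here $w=1$, so each polynomial is counted once. Formula (2.2) gives the following.

**Corollary 6.2.** *For fixed $q$ and real $m>-1$,*
$$
\frac1{\#\mathcal W_n}\sum_{L\in\mathcal W_n}L(q^{-1/2})^m\sim a_q(m)\,4^{nm}\prod_{j=0}^{n-1}\frac{\Gamma(m+1+\frac j2)\,\Gamma(\frac{n+j+3}2)}{\Gamma(1+\frac j2)\,\Gamma(m+\frac{n+j+3}2)},
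$$
*where $a_q(m)=\vartheta(m,\frac12,\frac12)/\vartheta(0,\frac12,\frac12)$. For a positive integer $m$ the right side is asymptotic to*
$$
a_q(m)\,\frac{\pi^{m/2}}{2^{m(m+1)}\prod_{j=1}^m(2j-1)!}\;n^{m^2+m/2}.
$$

By (6.2), $|\vartheta(m,\frac12,\frac12)-1|<5e^{-4\pi^2q}$. So the arithmetic factor is extremely close to $1$ even for $q=2$.

**Remark 6.1.** The exponent differs from the value $m^2+m$ printed in [M, §6.9]. The dual parameter $\tilde k_2$ there should read $(k_2+\frac12)/k_3-\frac12$. For example, when $n=2$ and $m=1$, direct integration gives $16/5$, whereas the printed formula gives $10/3$. We rely only on (2.2).

### 6.3 $Sp(2n)$ – type C

Here $w$ is the square root of the absolute value of the Weyl discriminant. Up to normalization, it is the archimedean factor in the formula of [AAGG] for the size of an isogeny class of principally polarized abelian varieties. Put
$$
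Y(x;y)=\frac{\prod_{i,j}(1-x_iy_j)}{\prod_{i\le i'}(1-x_ix_{i'})\prod_{j<j'}(1-y_jy_{j'})}.
$$
For a symmetric holomorphic function $B$ of $x_1,\dots,x_m$, put
$$
\mathcal S_n[B]=\sum_{s\in\{\pm1\}^m}\prod_ix_i^{n(1-s_i)}\;Y(x^s;y)\,B(x^s),\qquad x^s=(x_1^{s_1},\dots,x_m^{s_m}).
$$
The singularities are removable, since this is an alternating sum divided by the Weyl denominator. The ratios theorem for $Sp(2n)$ ([CFZ, §4]; see also [BG]) states that
$$
\langle G\rangle_{Sp(2n)}=\mathcal S_n[1]\qquad(m\ge0,\quad r\le2n,\quad |y_j|<1). \tag{6.3}
$$
Define
$$
\mathcal A(x;y)=\frac1{\vartheta(0,1,1)}\sum_\xi\exp\Big(-\frac12\sum_ll\,t_l^2-i\sum_lt_l\Big(1_{2\mid l}+\sum_{a=1}^mx_a^l-\sum_{j=1}^ry_j^l\Big)\Big).
$$
If all variables have modulus at most $R^{1/2}$, the linear part of the exponent is $O(H^{3/2})$. So $\mathcal A$ is holomorphic there, and its terms with $H>n^{3/5}$ have a negligible sum.

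**Theorem 6.3.** *Let $\mathbf k=(0,1,1)$, and fix $q,m,r,A$. Uniformly for $e^{-A/n}\le|x_i|\le1$ and $|y_j|\le1-n^{-A}$,*
$$
\mathbb E_n\bigg[\frac{\prod_{i=1}^mL(x_i/\sqrt q)}{\prod_{j=1}^rL(y_j/\sqrt q)}\bigg]=\sum_{s\in\{\pm1\}^m}\prod_ix_i^{n(1-s_i)}\,Y(x^s;y)\,\mathcal A(x^s;y)+O\big(q^{-n/2}e^{Cn^{9/10}}\big).
$$
*In particular, $\mathbb E_n[L(q^{-1/2})^m]$ equals a polynomial in $n$ of degree $m(m+1)/2$, up to the same error.*

*Proof.* Write $\eta$ for any bound of the form $R^{-n}e^{Cn^{0.9}}$. Let $U$ be the product of the annuli $|\log|x_i||\le(A+i)/n$. On its distinguished boundary, the denominators of $Y(x^s;y)$ have modulus at least $n^{-C}$. By the maximum principle,
$$
\sup_U|\mathcal S_n[B]|\le n^C\sup_U|B| . \tag{6.4}
$$

Fix $\xi$ with $H\le n^{3/5}$ and put $E(z)=\exp(-i\sum t_lz^l)$. For $|z|\le R^{1/2}$ the exponent is $O(n^{0.9})$. Let $\Pi(z)=\prod_a(1-\zeta_az)$ be the Taylor polynomial of $E$ of order $2n-r$. Cauchy's estimate gives $\Pi/E=1+O(\eta)$ for $|z|\le e^{(A+m+1)/n}$. Hence $|\zeta_a|<1$. Applying Cauchy's estimate to $\log(\Pi/E)$ gives
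$$
\frac1l\sum_a\zeta_a^l=it_l+O(\eta e^{-l/n}).
$$
It follows that $\prod_a\Psi(\zeta_a)^{-1}=e_\xi+O(\eta)$ on $V$, and that
$$
\prod_{a<b}(1-\zeta_a\zeta_b)^{-1}=\exp\Big(-\frac12\sum_ll\,t_l^2-i\sum_lt_{2l}\Big)+O(\eta).
$$

Now apply (6.3) with the $\zeta_a$ as additional denominators. Its right side is $\mathcal S_n[B]$, where
$$
B=\prod_i\Pi(x_i)\prod_j\Pi(y_j)^{-1}\prod_{a<b}(1-\zeta_a\zeta_b)^{-1}.
$$
On $U$ this differs by $O(\eta)$ from the $\xi$-term of $\vartheta(0,1,1)\mathcal A$. Its left side is $\langle Ge_\xi\rangle+O(\eta)$, because $\langle|G|\rangle\le e^{CD}$ by Lemma 3.1. Summing over $\xi$ and using (6.4), we obtain
$$
\langle G\Theta_n\rangle=\vartheta(0,1,1)\,\mathcal S_n[\mathcal A]+O(\eta).
$$
The case $G=1$ gives $\langle\Theta_n\rangle=\vartheta(0,1,1)+O(\eta)$. Theorem 2.1 now yields the formula.

Finally take $r=0$ and $x_1=\dots=x_m=1$. The value of $\mathcal S_n[\mathcal A]$ is then a fixed combination of derivatives of the alternating sum, and hence a polynomial in $n$. Its degree is $m(m+1)/2$ by Theorem 6.1 and the symplectic moment asymptotics of [KS]. ∎

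## 7 Final comments

The exponent $\kappa=\frac12$ in the unweighted case is the size of a boundary effect. If $q$ is a square, the Weil polynomials $(1-\sqrt q\,T)^2L$ with $L\in\mathcal W_{n-1}$ are excluded from $\mathcal W_n$. By (2.3) and Theorems 2.1 and 6.1, their number is $q^{-n/2+o(n)}\#\mathcal W_n$. So no larger exponent can hold, with the same main term, both for $\mathcal W_n$ and for the set of all Weil polynomials.

We have not treated $k_3<\frac12$, which would require negative moments of the discriminant. We have put the main term of Theorem 2.1 in closed form, to its full accuracy, only for type C. It would be interesting to do the same for type C I.
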